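\documentclass[12pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathtools}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\law}{\overset{\mathrm{law}}{=}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Laws of second moment estimators]{The possible laws of second moment estimators for stationary Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

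\begin{abstract}
Let $Z$ be a real centered stationary Gaussian process with continuous covariance. The estimator $\widehat{f}_T(Z)\coloneqq\frac1T\int_0^TZ_t^2dt$ of its variance has the law of $\sum_j\lambda_j\xi_j^2$, with independent standard normal variables $\xi_j$. We ask which weights $(\lambda_j)$ can occur, and we prove that every summable nonnegative sequence does. This is a continuous-time version of Landau's theorem on the eigenvalues of real symmetric Toeplitz matrices. Up to constants, the process we obtain is as smooth as any stationary process with the same weights. In particular, given nonincreasing weights are attained by a process with continuous paths if and only if $\sum_{N\geq2}\big(\sum_{j>N}\lambda_j\big)^{1/2}/(N\sqrt{\log N})<\infty$. We give applications to non-stationary Gaussian processes and to the limit laws of $\widehat{f}_T(Z)$.
\end{abstract}

\maketitle

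\allowdisplaybreaks

\section{Introduction}

The time average of the square of a Gaussian signal is the usual estimator of its variance, and much is known about its law when the observation window is long. Much less is known about the restrictions that stationarity places on this law when the window is fixed.

In this paper we determine these restrictions. By a \emph{stationary process} we mean a measurable version of a real centered stationary Gaussian process $Z$ whose covariance
\[
\rho(t)\coloneqq\E[Z_0Z_t]=\int_\R\cos(ut)\,\mu_Z(du)
\]
is continuous, with $f_Z\coloneqq\rho(0)>0$. Here $\mu_Z$ is the symmetric spectral measure. Douissi, Es-Sebaiy, Kerchev and Nourdin~\cite{DEKN} proved Berry-Esseen bounds for two estimators of $f_Z$.
\begin{itemize}
\item From a continuous record on $[0,T]$ one computes
\begin{equation}\label{estim-cont}
\widehat{f}_T(Z)\coloneqq\frac1T\int_0^TZ_t^2\,dt.
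\end{equation}
\item From $n$ observations with step $\Delta_n$ one computes
\begin{equation}\label{estim-disc}
\widetilde{f}_n(Z)\coloneqq\frac1n\sum_{i=1}^nZ_{i\Delta_n}^2.
\end{equation}
\end{itemize}

Let $\Lambda$ be the set of summable sequences $\lambda_1\geq\lambda_2\geq\dots\geq0$ with $\lambda_1>0$, and let $\xi_0,\xi_1,\dots$ be independent standard normal variables. For $\lambda\in\Lambda$ put
\[
Q_\lambda\coloneqq\sum_{j\geq1}\lambda_j\xi_j^2,\qquad \tau_N\coloneqq\sum_{j>N}\lambda_j .
\]
There is exactly one $\lambda\in\Lambda$ such that $\widehat{f}_T(Z)\law Q_\lambda$, and we say that $Z$ \emph{realizes} $\lambda$ on $[0,T]$. This representation does not use stationarity. It is therefore natural to ask whether stationarity forces any relation between the weights, and hence between the cumulants which govern the Berry-Esseen bounds. Our first result says that it forces none.

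\begin{theorem}\label{thm:existence}
For every $T>0$ and every $\lambda\in\Lambda$, there is a stationary process $Z^\lambda$ such that
\[
\widehat{f}_T(Z^\lambda)\law Q_\lambda .
\]
Equivalently, every summable sequence of positive numbers, finite or infinite and with repetitions allowed, is the list of nonzero eigenvalues of an operator $g\mapsto\frac1T\int_0^T\rho(\cdot-t)g(t)dt$ on $L^2(0,T)$, where $\rho$ is real, even, continuous and positive definite.
\end{theorem}

The weights do restrict the smoothness of the process. One choice of $Z^\lambda$ is optimal, up to constants, in all the usual scales of smoothness at once. For $r\geq2$, call $\psi:[0,\infty)\to[0,\infty)$ \emph{$r$-admissible} if $\psi$ is nondecreasing, $\psi(u)=u^2$ on $[0,1]$, and $\psi(u)/u^r$ is nonincreasing.

\begin{theorem}\label{thm:smooth}
For each $r\geq2$ there are constants $c_r,C_r>0$, depending only on $r$, with the following property. The process $Z^\lambda$ of Theorem~\ref{thm:existence} can be chosen so that, for every $r\geq2$, every $r$-admissible $\psi$, and every stationary process $Z$ that realizes $\lambda$ on $[0,T]$,
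\begin{equation}\label{eq:smooth}
c_r\int_\R\psi(T|u|)\,\mu_{Z^\lambda}(du)\leq\sum_{j\geq1}\lambda_{j+1}\psi(j)\leq C_r\int_\R\psi(T|u|)\,\mu_Z(du).
\end{equation}
\end{theorem}

The processes considered in~\cite{DEKN} have continuous paths, and for the estimator~\eqref{estim-disc} they also satisfy a H\"older condition. Under each of these two assumptions we obtain the exact set of possible laws.

\begin{theorem}\label{thm:paths}
Let $T>0$, $\lambda\in\Lambda$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] Some stationary process with continuous paths realizes $\lambda$ on $[0,T]$ if and only if
\begin{equation}\label{eq:SZ}
\sum_{N\geq2}\frac{\sqrt{\tau_N}}{N\sqrt{\log N}}<\infty .
\end{equation}
\item[(b)] Some stationary process with $\E[|Z_t-Z_0|^2]=\mathcal{O}(|t|^{2\alpha})$ as $t\to0$ realizes $\lambda$ on $[0,T]$ if and only if $\lambda_j=\mathcal{O}(j^{-1-2\alpha})$.
\end{enumerate}
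\end{theorem}

These results apply to non-stationary processes $X$, such as the Gaussian Ornstein-Uhlenbeck processes started at zero. On a fixed window, $\widehat{f}_T(X)$ has exactly the law of $\widehat{f}_T(Z)$ for some stationary $Z$, and $Z$ inherits any mean-square H\"older exponent $\alpha<1$ of $X$. Continuity of the paths, on the other hand, cannot always be preserved. We also construct a single stationary process for which every possible limit law of a standardized second moment estimator appears along some sequence of windows.

Two limitations should be stated. The proof of Theorem~\ref{thm:existence} gives no formula for the covariance of $Z^\lambda$. Moreover, this covariance need not be square integrable on $\R$. Under that further assumption we only show that the attainable laws are dense, see Remark~\ref{rem:L2}.

Earlier work on the laws of the two estimators can be divided as follows.
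\begin{itemize}
\item \emph{Continuous-time observations.} The representation of $\widehat{f}_T(Z)$ by $Q_\lambda$ goes back to Kac and Siegert~\cite{KS}. The direct problem, which is to describe the weights of a given covariance, has a large literature; see for instance~\cite{Widom,Landau65}. For the inverse problem, the only general case known to us is the elementary one in which the weights come in equal pairs. If $\lambda_{2k-1}=\lambda_{2k}$ for all $k$, one can take
\begin{equation}\label{eq:periodic}
Z_t=\sum_{k\geq1}\sqrt{2\lambda_{2k}}\,\big(\xi_{2k-1}\cos(2\pi kt/T)+\xi_{2k}\sin(2\pi kt/T)\big).
\end{equation}
For such random Fourier series,~\eqref{eq:SZ} is the continuity condition of Salem and Zygmund~\cite{SZ}, which is known to be sharp for monotone coefficients, see~\cite{MP}. What is new in Theorems~\ref{thm:existence}--\ref{thm:paths} is that arbitrary weights are attained exactly, with no loss of smoothness. The analogous inverse problem for self-adjoint Hankel operators was solved in~\cite{MPT} by other methods.

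\item \emph{Discrete-time observations.} Rates of normal approximation for~\eqref{estim-disc} were obtained in~\cite{EV,NV} for a fixed step, and the high-frequency bounds of~\cite{DEKN} were recently sharpened in~\cite{EC}. Here the inverse problem is settled by a theorem of Landau~\cite{Landau94}, which builds on work of Delsarte and Genin~\cite{DG}: any $n$ real numbers are the eigenvalues of a real symmetric Toeplitz matrix of order $n$. Thus $\widetilde{f}_n(Z)$ can have any $n$ nonnegative weights. Existence for each $n$ is not enough to pass to continuous time, because the solutions may oscillate at the scale of the mesh. For example, the matrix $\frac1n(\cos(\pi(i-j)/2))_{i,j}$ has nonzero eigenvalues $\frac12,\frac12$ for every even $n$, and these covariances have no continuous limit.
\end{itemize}

Our proof solves the discrete problem inside a convex cone of Toeplitz matrices. The inequality which defines the cone bounds the spectral mass at high frequencies in terms of the eigenvalues, uniformly in $n$, and this allows us to take the high-frequency limit. The use of topological degree, and of the alternation between symmetric and antisymmetric eigenvectors, is taken from~\cite{DG,Landau94}. Section~\ref{sec:review} collects the classical facts that we need. The three theorems are proved in Section~\ref{sec:stationary}. Non-stationary processes are treated in Section~\ref{sec:nonstat}, and limit laws in Section~\ref{sec:limits}. The analysis of the cone is carried out in Section~\ref{sec:technical}.

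\section{Elements of spectral theory for covariance operators}\label{sec:review}

Let $X$ be a nonzero measurable centered Gaussian process on $[0,T]$ with continuous covariance. Let $K$ be the operator on $L^2(0,1)$ with kernel $k(s,t)=\E[X_{Ts}X_{Tt}]$. It is nonnegative and of trace class. Its positive eigenvalues, listed with multiplicity in nonincreasing order and completed by zeros if there are finitely many, form a sequence $\lambda\in\Lambda$. We call it the sequence of \emph{weights} of $X$ on $[0,T]$. We use the following facts.

\begin{itemize}
\item \textit{Karhunen-Lo\`eve expansion.} One has $\widehat{f}_T(X)\law Q_\lambda$. The law of $Q_\lambda$ determines $\lambda$, since $\E[e^{-sQ_\lambda}]^{-2}=\prod_j(1+2s\lambda_j)$ extends to an entire function with zeros $-1/(2\lambda_j)$. If $I_2$ denotes the double Wiener-It\^o integral on $[0,1]$, then~\cite[Section 2.7]{NP-book}
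\begin{equation}\label{eq:I2}
\widehat{f}_T(X)-\E[\widehat{f}_T(X)]\law I_2(k),\qquad \E[I_2(k)^2]=2\norm{k}_{L^2([0,1]^2)}^2 .
\end{equation}

\item \textit{Optimality of the expansion.} If $Y_t=\sum_{i=1}^N\eta_ig_i(t)$ with $\eta_i\in L^2(\Omega)$ and $g_i\in L^2(0,1)$, then
\begin{equation}\label{eq:KLopt}
\tau_N\leq\int_0^1\E[|X_{Tt}-Y_t|^2]\,dt .
\end{equation}

\item \textit{The Dudley-Fernique theorem}, see~\cite{MP,Talagrand}. Let $Z$ be a stationary process. Let $e(N)$ be the infimum of the radii $\varepsilon$ such that $[0,1]$ is covered by $N$ balls of radius $\varepsilon$ for the pseudometric $\norm{Z_t-Z_s}_{L^2}$. Then $Z$ has a continuous version if and only if
\begin{equation}\label{eq:DF}
\sum_{k\geq0}2^{k/2}e(N_k)<\infty,\qquad\text{where } N_k\coloneqq2^{2^k}.
\end{equation}
\end{itemize}

We also need the correspondence between Toeplitz matrices and moment functionals. Write $z=e^{\mathrm{i}\phi}$ and $x=\cos\phi$. Let $\PC_d$ be the space of real polynomials in $x$ of degree at most $d$, or equivalently of cosine polynomials in $\phi$ of degree at most $d$. Let $\PC_d^+$ consist of those which are nonnegative for $x\in[-1,1]$. To a real symmetric Toeplitz matrix $R=(r_{|i-j|})_{0\leq i,j<n}$ we associate the linear functional $\ell_R$ on $\PC_{n-1}$ given by $\ell_R(\cos j\phi)=r_j$. For the identity matrix,
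\[
\ell_I(q)=\frac1{2\pi}\int_{-\pi}^\pi q(\cos\phi)\,d\phi,
\]
and we use this formula to define $\ell_I$ on polynomials of any degree. A vector $v\in\R^n$ is identified with the polynomial $\sum_{i<n}v_iz^i$, so that $\R^{n-1}$ becomes the subspace of vectors of degree at most $n-2$. Then
\begin{equation}\label{eq:form}
\inner{Rv}{w}=\ell_R\big(\operatorname{Re}(v\overline{w})\big),\qquad v,w\in\R^n .
\end{equation}

\begin{itemize}
\item \textit{Positive polynomials and functionals}, see~\cite{KN}. The elements of $\PC_d^+$ are the functions $|p(z)|^2$ with $p$ real of degree at most $d$ (Fej\'er-Riesz). A linear functional on $\PC_d$ which is nonnegative on $\PC_d^+$ is the integral against a positive measure on $[-1,1]$. In particular, if $R$ is nonnegative definite, then $r_j=\int\cos(j\phi)\,\nu(d\phi)$ for $0\leq j<n$, with $\nu$ a symmetric positive measure on $[-\pi,\pi]$.

\item \textit{Parity.} The matrix $R$ commutes with the reversal of coordinates. Hence it preserves the spaces of symmetric and of antisymmetric vectors, and an eigenvector for a simple eigenvalue lies in one of them.

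\item \textit{The tridiagonal matrix.} Let $S_n$ be the Toeplitz matrix of order $n$ with $r_1=\frac12$ and all other $r_j$ equal to zero, so that $\ell_{S_n}(q)=\ell_I(xq)$. For $1\leq j\leq n$, its $j$th eigenvalue and eigenvector are
\begin{equation}\label{eq:tridiag}
\cos\frac{j\pi}{n+1}\qquad\text{and}\qquad\Big(\sin\frac{(i+1)j\pi}{n+1}\Big)_{0\leq i<n}.
\end{equation}
This vector is symmetric for odd $j$ and antisymmetric for even $j$.
\end{itemize}

Eigenvalues are always numbered in nonincreasing order. The letters $c$ and $C$ denote positive constants whose values may change. They are absolute unless a dependence is indicated.

\section{Prescribing the law for stationary Gaussian processes}\label{sec:stationary}

Replacing $Z_t$ by $Z_{Tt}$, we assume in the proofs of this section that $T=1$. We first prescribe the law of $\widetilde{f}_n$ with $\Delta_n=1/n$, and then let $n\to\infty$.

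\subsection{Discrete-time observations}
For a real symmetric Toeplitz matrix $R$ of order $n\geq2$ and for $q\in\PC_{n-2}$, set
\begin{equation}\label{eq:Phi}
\Phi_R(q)\coloneqq\ell_R(xq)\,\ell_I(q)-\ell_R(q)\,\ell_I(xq).
\end{equation}

\begin{definition}
The cone $\CC_n$ is the set of real symmetric Toeplitz matrices $R$ of order $n$ such that $\Phi_R(q)\geq0$ for all $q\in\PC_{n-2}^+$.
\end{definition}

This cone is closed and convex, because $\Phi_R(q)$ is linear in $R$. Since $|1\pm z|^2=2(1\pm x)$, the condition says that the Rayleigh quotient of $R$ at the differenced vector $(1-z)p$ never exceeds its value at the averaged vector $(1+z)p$. It holds when $R$ comes from a spectral density that decreases on $[0,\pi]$, and it can be viewed as a weak form of this property. The cone is large enough to contain every spectrum.

\begin{proposition}\label{prop:cone}
Let $n\geq4$ be even. Any real numbers $\beta_1\geq\dots\geq\beta_n$ are the eigenvalues of some $R\in\CC_n$.
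\end{proposition}

The proof is given in Section~\ref{sec:technical}. The cone is also small enough for the following inequality of Bernstein type to hold. Put $y\coloneqq1-x$ and $y_k\coloneqq1-\cos(k\pi/n)$.

\begin{lemma}\label{lem:bernstein}
Let $R\in\CC_n$ have eigenvalues $\beta_1\geq\dots\geq\beta_n\geq0$. Then, for $1\leq k\leq n-1$ and $q\in\PC_{n-2}^+$,
\begin{equation}\label{eq:bernstein}
\ell_R\big((y-2y_k)q\big)\leq2\beta_k\,\ell_I(yq).
\end{equation}
\end{lemma}

\begin{proof}
The span of the first $k$ eigenvectors of $S_{n-1}$ contains a unit vector $p$ which is orthogonal in $\R^n$ to the first $k-1$ eigenvectors of $R$. By~\eqref{eq:form} and~\eqref{eq:tridiag}, the polynomial $q_0=|p|^2\in\PC_{n-2}^+$ satisfies
\[
\ell_I(q_0)=1,\qquad\ell_I(yq_0)\leq y_k,\qquad\ell_R(q_0)\leq\beta_k .
\]
By homogeneity we may assume that $\ell_I(yq)=y_k$. The inequality $\Phi_R(q+q_0)\geq0$ reads
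\[
\ell_R\big(y(q+q_0)\big)\,\ell_I(q+q_0)\leq\ell_R(q+q_0)\,\ell_I\big(y(q+q_0)\big).
\]
Since $\ell_R$ is nonnegative on $\PC_{n-1}^+$, the left-hand side is at least $\ell_R(yq)$. The right-hand side is at most $2y_k(\ell_R(q)+\beta_k)$. This gives~\eqref{eq:bernstein}.
\end{proof}

We now test~\eqref{eq:bernstein} on polynomials concentrated near one frequency. For a finite measure $\mu$ on $\R$, write
\[
M(\mu)\coloneqq\int_\R\min(1,u^2)\,\mu(du).
\]

\begin{proposition}\label{prop:discrete}
Let $\lambda\in\Lambda$. For every even $n\geq4$ there is a symmetric positive measure $\mu_n$ on $[-\pi n,\pi n]$, of mass $\lambda_1+\dots+\lambda_n$, with the following properties.
\begin{enumerate}
\item[(a)] If $\rho_n(t)\coloneqq\int\cos(ut)\mu_n(du)$, then the matrix $\frac1n\big(\rho_n(\frac{i-j}n)\big)_{0\leq i,j<n}$ has eigenvalues $\lambda_1,\dots,\lambda_n$.
\item[(b)] For all integers $d\geq3$ and $a\geq16$, provided that $n\geq4d$,
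\begin{equation}\label{eq:local}
\mu_n([a,a+1])\leq C_d\left(\lambda_{\lfloor a/16\rfloor}+a^{-2d}M(\mu_n)\right).
\end{equation}
\end{enumerate}
\end{proposition}

Part (a) says that $\widetilde{f}_n(Z)\law\sum_{j\leq n}\lambda_j\xi_j^2$ when $Z$ has covariance $\rho_n$ and $\Delta_n=1/n$.

\begin{proof}
Take $R\in\CC_n$ with eigenvalues $\beta_j=n\lambda_j$, and let $\nu$ be a symmetric positive measure on $[-\pi,\pi]$ that represents it. Its mass is $r_0=\frac1n\operatorname{tr}R=\lambda_1+\dots+\lambda_n$. Let $\mu_n$ be the image of $\nu$ under $\phi\mapsto n\phi$. Then (a) holds.

For (b) we may assume that $a\leq\pi n$. Put $\phi_0=a/n\in[1/n,\pi]$ and $k=\lfloor a/16\rfloor\in[1,n-1]$. We have $2y_k\leq(k\pi/n)^2\leq\pi^2\phi_0^2/256$, while $y=1-\cos\phi\geq2\phi^2/\pi^2$ on $[-\pi,\pi]$. Therefore
\begin{equation}\label{eq:sign}
y-2y_k\geq\frac{\phi_0^2}{100}\quad\text{if }\frac{\phi_0}2\leq|\phi|\leq\pi,\qquad\text{and}\qquad y-2y_k\geq-\phi_0^2\quad\text{for all }\phi .
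\end{equation}
Let $N=\lfloor n/(2d)\rfloor\geq n/(4d)$, and consider the Jackson kernel
\[
F(\phi)=\left(\frac{\sin(N\phi/2)}{N\sin(\phi/2)}\right)^{2d}.
\]
It is a cosine polynomial of degree $d(N-1)\leq n-3$, and
\begin{equation}\label{eq:jackson}
F(\phi)\geq(2/\pi)^{2d}\quad\text{if }|\phi|\leq1/n,\qquad F(\phi)\leq C_d(1+n|\phi|)^{-2d}\quad\text{if }|\phi|\leq\pi .
\end{equation}
Apply Lemma~\ref{lem:bernstein} to $q=y\,(F(\phi-\phi_0)+F(\phi+\phi_0))\in\PC_{n-2}^+$. By the symmetry of $\nu$,
\begin{equation}\label{eq:tested}
\int(y-2y_k)\,y\,F(\phi-\phi_0)\,\nu(d\phi)\leq\frac{n\lambda_k}{\pi}\int_{-\pi}^\pi y^2F(\phi-\phi_0)\,d\phi .
\end{equation}

At $\phi=\phi_0+t$ we have $y\leq(\phi_0+|t|)^2\leq\phi_0^2(1+n|t|)^2$. By periodicity and~\eqref{eq:jackson}, and since $d\geq3$, the right-hand side of~\eqref{eq:tested} is at most
\[
C_d\,n\lambda_k\phi_0^4\int_{-\pi}^\pi(1+n|t|)^{4-2d}dt\leq C_d\lambda_k\phi_0^4 .
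\]

Consider the integrand on the left-hand side. By~\eqref{eq:sign} and~\eqref{eq:jackson}, it is nonnegative for $\phi_0/2\leq|\phi|\leq\pi$, and it is at least $c_d\phi_0^4$ on $[\phi_0,\phi_0+1/n]\cap[-\pi,\pi]$. If $|\phi|<\phi_0/2$, then the distance from $\phi-\phi_0$ to $2\pi\mathbb{Z}$ is at least $\phi_0/2$, and $y\leq\phi^2\leq\phi_0^2\min(1,n^2\phi^2)$. On that interval the integrand is thus at least $-C_d\phi_0^4a^{-2d}\min(1,n^2\phi^2)$. Dividing~\eqref{eq:tested} by $\phi_0^4$ yields~\eqref{eq:local}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:existence}}
The measures $\mu_n$ of Proposition~\ref{prop:discrete} satisfy $M(\mu_n)\leq\mu_n(\R)\leq\tau_0$. By~\eqref{eq:local} with $d=3$, for all even $n\geq12$ and all integers $A\geq16$,
\[
\mu_n(\{|u|\geq A\})\leq C\sum_{a\geq A}\left(\lambda_{\lfloor a/16\rfloor}+a^{-6}\tau_0\right).
\]
The right-hand side does not depend on $n$ and tends to $0$ as $A\to\infty$. By Prokhorov's theorem, a subsequence of $(\mu_n)$ converges weakly to a symmetric measure $\mu^\lambda$ of mass $\tau_0$. Along this subsequence, $\rho_n$ converges uniformly on $[-1,1]$ to the continuous function $\rho(t)=\int\cos(ut)\mu^\lambda(du)$. Let $Z^\lambda$ be a stationary process with covariance $\rho$.

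Let $K_n$ be the operator on $L^2(0,1)$ with the step kernel
\[
k_n(s,t)=\rho_n\left(\frac{\lceil ns\rceil-\lceil nt\rceil}{n}\right).
\]
By Proposition~\ref{prop:discrete}(a), its eigenvalues are $\lambda_1,\dots,\lambda_n,0,0,\dots$. The kernels $k_n$ converge uniformly to $\rho(s-t)$, so $K_n$ converges in norm to the covariance operator $K$ of $Z^\lambda$. By the min-max principle, the $j$th eigenvalues of $K_n$ and $K$ differ by at most $\norm{K_n-K}$. Hence the $j$th eigenvalue of $K$ is $\lambda_j$ for every $j$, and $Z^\lambda$ realizes $\lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}
We need two estimates which hold for all stationary processes.

\begin{lemma}\label{lem:general}
Let $Z$ be a stationary process that realizes $\lambda$ on $[0,1]$. Then $M(\mu_Z)\leq C\tau_1$, and for all $N\geq1$,
\begin{equation}\label{eq:taylor}
\tau_N\leq\int_\R\min\left(1,\frac{|u|^N}{N!}\right)^2\mu_Z(du).
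\end{equation}
\end{lemma}

\begin{proof}
Write $\mu=\mu_Z$ and $e_u(t)=e^{\mathrm{i}ut}$. In $L^2(0,1)$ we have $1-|\inner{e_u}{e_v}|^2\geq c\min(1,(u-v)^2)$, and
\[
\lambda_1^2\leq\int_{[0,1]^2}\rho(s-t)^2\,ds\,dt=\int_{\R^2}|\inner{e_u}{e_v}|^2\,\mu(du)\mu(dv).
\]
For each $u$, the set of $v$ with $uv\leq0$ has mass at least $\rho(0)/2$, and $|u-v|\geq|u|$ on this set. Since $\rho(0)=\lambda_1+\tau_1$, we get
\[
2\rho(0)\tau_1\geq\rho(0)^2-\lambda_1^2\geq c\int_{\R^2}\min(1,(u-v)^2)\,\mu(du)\mu(dv)\geq\frac c2\,\rho(0)M(\mu),
\]
which is the first claim.

Next, let $P$ be the orthogonal projection of $L^2(0,1)$ onto the polynomials of degree less than $N$. By~\eqref{eq:KLopt},
\[
\tau_N\leq\E\big[\norm{Z-PZ}_{L^2(0,1)}^2\big]=\int_\R\norm{e_u-Pe_u}_{L^2(0,1)}^2\,\mu(du).
\]
The last norm is at most $1$, and it is at most $|u|^N/N!$ by Taylor's formula.
\end{proof}

Let $\psi$ be $r$-admissible. Then $\psi(bu)\leq b^r\psi(u)$ for $b\geq1$, and $1\leq\psi(u)\leq u^r$ for $u\geq1$.

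We start with the second inequality in~\eqref{eq:smooth}. By summation by parts and~\eqref{eq:taylor},
\[
\sum_{j\geq1}\lambda_{j+1}\psi(j)=\sum_{N\geq1}\big(\psi(N)-\psi(N-1)\big)\tau_N\leq\int_\R H(|u|)\,\mu_Z(du),
\]
where
\[
H(u)\coloneqq\sum_{N\geq1}\big(\psi(N)-\psi(N-1)\big)\min\left(1,\frac{u^N}{N!}\right)^2 .
\]
If $u\leq1$, then $H(u)\leq u^2\sum_NN^r/(N!)^2=C_r\psi(u)$. If $u>1$, the terms with $N\leq6u$ contribute at most $\psi(6u)\leq6^r\psi(u)$. For $N>6u$ we have $u^N/N!\leq(eu/N)^N\leq2^{-N}$, so the remaining terms contribute at most $\sum_NN^r4^{-N}\leq C_r\psi(u)$. Thus $H\leq C_r\psi$, as required.

For the first inequality, let $\mu^\lambda$ be the measure constructed in the proof of Theorem~\ref{thm:existence}. It does not depend on $r$ or $\psi$. Fix an integer $d\geq3$ with $2d\geq r+2$. Along the chosen subsequence $M(\mu_n)\to M(\mu^\lambda)$, and $M(\mu^\lambda)\leq C\tau_1$ by Lemma~\ref{lem:general}. Using~\eqref{eq:local} at $a$ and at $a+1$, together with the portmanteau theorem, we obtain
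\[
\mu^\lambda\big((a,a+2)\big)\leq C_r\left(\lambda_{\lfloor a/16\rfloor}+a^{-2d}\tau_1\right),\qquad a\geq16 .
\]
For $|u|\leq33$ we have $\psi(|u|)\leq33^r\min(1,u^2)$. For $a\geq32$, the integer $k=\lfloor a/16\rfloor$ satisfies $k\geq2$ and $a+2\leq49(k-1)$, and each $k$ comes from sixteen values of $a$. Therefore
\begin{align*}
\int_\R\psi(|u|)\,\mu^\lambda(du)&\leq33^rM(\mu^\lambda)+2\sum_{a\geq32}\psi(a+2)\,\mu^\lambda\big((a,a+2)\big)\\
&\leq C_r\tau_1+C_r\sum_{k\geq2}\lambda_k\psi(k-1)+C_r\tau_1\sum_{a\geq32}a^{r-2d}.
\end{align*}
Since $\tau_1\leq\sum_{j\geq1}\lambda_{j+1}\psi(j)$, the proof is complete. \qed

\medskip

From now on, $Z^\lambda$ denotes the process constructed above, rescaled to the window $[0,T]$. Theorem~\ref{thm:smooth} identifies the smallest possible mean-square modulus of continuity. Put
\[
\omega_Z(h)\coloneqq\sup_{0\leq t\leq h}\E[|Z_t-Z_0|^2],\qquad\Psi_\lambda(h)\coloneqq\sum_{j\geq1}\lambda_{j+1}\min(1,jh)^2 .
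\]

\begin{corollary}\label{cor:modulus}
Let $Z$ be any stationary process that realizes $\lambda$ on $[0,T]$. Then
\begin{equation}\label{eq:modulus}
c\,\omega_{Z^\lambda}(hT)\leq\Psi_\lambda(h)\leq C\,\omega_Z(hT),\qquad0<h\leq1 .
\end{equation}
Moreover, for an integer $m\geq1$, the sequence $\lambda$ is realized by a stationary process with $m$ mean-square derivatives if and only if $\sum_jj^{2m}\lambda_j<\infty$.
\end{corollary}

\begin{proof}
We have $\E[|Z_t-Z_0|^2]=2\int(1-\cos ut)\,\mu_Z(du)$. For $0\leq t\leq h$, the function $1-\cos ut$ is at most $2\min(1,h^2u^2)$, and its average over $t\in[0,h]$ is at least $c\min(1,h^2u^2)$. So $\omega_Z(h)$ is comparable to $\int\min(1,h^2u^2)\mu_Z(du)$, with absolute constants, and the same holds for $Z^\lambda$. Now apply Theorem~\ref{thm:smooth} to the $2$-admissible function $\min(u^2,h^{-2})$.

A stationary process has $m$ mean-square derivatives if and only if $\int u^{2m}\mu_Z(du)<\infty$. The last assertion thus follows by taking $\psi(u)=\max(u^2,u^{2m})$.
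\end{proof}

\subsection{Proof of Theorem~\ref{thm:paths}}
(a) The sequence $(\tau_N)$ is nonincreasing, and the sum of $1/(N\sqrt{\log N})$ over $N_k\leq N<N_{k+1}$ is comparable to $2^{k/2}$. Hence~\eqref{eq:SZ} is equivalent to
\begin{equation}\label{eq:SZ2}
\sum_{k\geq0}2^{k/2}\sqrt{\tau_{N_k}}<\infty .
\end{equation}

Suppose that a stationary process $Z$ with continuous paths realizes $\lambda$. Given $\varepsilon>e(N)$, choose points $t_1,\dots,t_N$ and a Borel partition $B_1,\dots,B_N$ of $[0,1]$ such that $\norm{Z_t-Z_{t_i}}_{L^2}\leq\varepsilon$ for $t\in B_i$. Taking $Y_t=\sum_iZ_{t_i}\mathbf{1}_{B_i}(t)$ in~\eqref{eq:KLopt} gives $\tau_N\leq\varepsilon^2$. Thus $\sqrt{\tau_N}\leq e(N)$, and~\eqref{eq:SZ2} follows from~\eqref{eq:DF}.

Conversely, assume~\eqref{eq:SZ2} and consider $Z^\lambda$. Cutting $[0,1]$ into $N^2$ equal intervals and using~\eqref{eq:modulus}, we find
\[
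e(N^2)^2\leq\omega_{Z^\lambda}(N^{-2})\leq C\Psi_\lambda(N^{-2})\leq C\left(\tau_N+\tau_1N^{-2}\right).
\]
Since $N_{k+1}=N_k^2$, condition~\eqref{eq:DF} holds, and $Z^\lambda$ has a continuous version.

(b) If $\omega_Z(h)=\mathcal{O}(h^{2\alpha})$, then~\eqref{eq:modulus} gives $N\lambda_{2N}\leq\tau_N\leq\Psi_\lambda(1/N)=\mathcal{O}(N^{-2\alpha})$. By monotonicity, $\lambda_j=\mathcal{O}(j^{-1-2\alpha})$. Conversely, if $\lambda_{j+1}\leq Aj^{-1-2\alpha}$ for all $j\geq1$, then for $0<h\leq1$,
\begin{equation}\label{eq:holder}
\Psi_\lambda(h)\leq Ah^2\sum_{j\leq1/h}j^{1-2\alpha}+A\sum_{j>1/h}j^{-1-2\alpha}\leq C_\alpha Ah^{2\alpha},
\end{equation}
and $Z^\lambda$ has the required property by~\eqref{eq:modulus}. \qed

\section{Second moment estimators for non-stationary Gaussian processes}\label{sec:nonstat}

In~\cite[Section 4]{DEKN}, the estimator of an asymptotically stationary process is compared with that of a stationary one, up to an error which vanishes as $T\to\infty$. If the stationary process is allowed to depend on the window, the comparison can be made exact, and asymptotic stationarity is not needed.

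\begin{proposition}\label{prop:nonstat}
Let $X$ be a nonzero measurable centered Gaussian process on $[0,T]$ with continuous covariance. Then there is a stationary process $Z$ such that $\widehat{f}_T(Z)\law\widehat{f}_T(X)$. If moreover
\begin{equation}\label{eq:holderX}
\E[|X_t-X_s|^2]\leq A|t-s|^{2\alpha},\qquad s,t\in[0,T],
\end{equation}
for some $\alpha\in(0,1)$, then $Z$ can be chosen to satisfy~\eqref{eq:holderX} with $C_\alpha A$ in place of $A$.
\end{proposition}

\begin{proof}
Let $\lambda$ be the sequence of weights of $X$, and take $Z=Z^\lambda$. Assume~\eqref{eq:holderX}. Freezing $X$ on $N$ equal subintervals and using~\eqref{eq:KLopt}, we get $\tau_N\leq A(T/N)^{2\alpha}$. Hence
\[
\lambda_{j+1}\leq\frac2j\,\tau_{\lceil j/2\rceil}\leq8AT^{2\alpha}j^{-1-2\alpha},\qquad j\geq1 .
\]
The claim follows from~\eqref{eq:holder} and~\eqref{eq:modulus}.
\end{proof}

\begin{remark}
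Let $X^\theta$ be the Ornstein-Uhlenbeck process with drift $\theta>0$, started at zero and driven by a fractional Brownian motion of index $H$. It satisfies~\eqref{eq:holderX} with $\alpha=H$. The drift estimator $\widehat{\theta}_T$ of~\cite[Section 5]{DEKN} is a function of $\widehat{f}_T(X^\theta)$. For each $T$, its law is therefore exactly the one obtained by applying the same estimator to some stationary process with H\"older exponent $H$ in mean square.

Similarly, the limit laws of the Cram\'er-von Mises and Anderson-Darling statistics have weights $(\pi j)^{-2}$ and $(j(j+1))^{-1}$, see~\cite{AD}. By Theorem~\ref{thm:paths}(b), each of them is the law of $\int_0^1Z_t^2dt$ for a stationary process with $\E[|Z_t-Z_0|^2]=\mathcal{O}(|t|)$.
\end{remark}

Proposition~\ref{prop:nonstat} has no counterpart for mere continuity of the paths.

\begin{proposition}
There is a centered Gaussian process $X$ on $[0,1]$ with continuous paths such that no stationary process $Z$ with continuous paths satisfies $\widehat{f}_1(Z)\law\widehat{f}_1(X)$.
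\end{proposition}

\begin{proof}
Put $L_j=\log(j+15)$ and
\[
\lambda_j=\frac1{jL_j^2(\log L_j)^2},\qquad \delta_j=\frac{c}{jL_j(\log L_j)^{3/2}},
\]
where $c$ is chosen so that $\sum_j\delta_j=1$. Take disjoint open intervals in $[0,1]$ of lengths $\delta_j$. Let $g_j$ be the tent function on the $j$th interval with $\norm{g_j}_{L^2}=1$, so that $\norm{g_j}_\infty=\sqrt{3/\delta_j}$. Define $X=\sum_j\sqrt{\lambda_j}\,\xi_jg_j$.

The supremum norm of the $j$th term is $C|\xi_j|L_j^{-1/2}(\log L_j)^{-1/4}$, which tends to $0$ almost surely. The terms live on disjoint intervals, so the series converges uniformly and $X$ has continuous paths. The weights of $X$ are the $\lambda_j$. Finally, $\tau_N\sim(\log N)^{-1}(\log\log N)^{-2}$, so~\eqref{eq:SZ} fails and Theorem~\ref{thm:paths}(a) applies.
\end{proof}

\section{Applications to limit laws}\label{sec:limits}

Consider the standardized estimator
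\[
F_T(Z)\coloneqq\frac{\widehat{f}_T(Z)-f_Z}{\sqrt{\operatorname{Var}(\widehat{f}_T(Z))}} .
\]
For an even function $g$, let $\norm{g}_*$ be the norm of $g(s-t)$ in $L^2([0,1]^2)$. Suppose that $Z$ and $Z'$ are stationary processes with covariances $\rho$ and $\rho'$. By~\eqref{eq:I2}, the variables $F_T(Z)$ and $F_1(Z')$ can be coupled so that, for every $b>0$,
\begin{equation}\label{eq:coupling}
\norm{F_T(Z)-F_1(Z')}_{L^2}=\norm{\frac{\rho(T\cdot)}{\norm{\rho(T\cdot)}_*}-\frac{\rho'}{\norm{\rho'}_*}}_*\leq\frac{2\norm{b\,\rho(T\cdot)-\rho'}_*}{\norm{\rho'}_*}.
\end{equation}

Besides regularity, two assumptions are used in~\cite{DEKN}. The first is $\rho\in L^2(\R)$. The second, which serves to bound negative moments of $\widehat{f}_T(Z)$, is that $Z$ is \emph{purely non-deterministic}: the closed linear spans of $\{Z_s,s\leq t\}$, $t\in\R$, have intersection $\{0\}$. This holds when $Z$ has a spectral density $f$ with $\int(1+u^2)^{-1}\log f(u)\,du>-\infty$, see~\cite{DM}.

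\begin{remark}\label{rem:L2}
If $\rho$ is any continuous covariance, then $\rho(t)e^{-\varepsilon|t|}$ is a square integrable covariance. Its spectral density is a convolution with a Cauchy density, so it is bounded below by a positive multiple of $(1+u^2)^{-1}$. By Theorem~\ref{thm:existence} and~\eqref{eq:I2}, the laws of $\widehat{f}_T(Z)$ under the two assumptions above are therefore weakly dense among the laws of all $Q_\lambda$, for each fixed $T$. They do not exhaust these laws. Indeed, when $\mu_Z$ has a density, the operator $K$ is injective, and so all the weights are positive.
\end{remark}

Nourdin and Poly~\cite{NPoly} showed that a limit in law of variables in the second Wiener chaos is the sum of such a variable and an independent Gaussian one. For standardized variables with nonnegative weights, the possible limits are
\begin{equation}\label{eq:limits}
\sigma\xi_0+\sum_{j\geq1}\kappa_j(\xi_j^2-1),\qquad\text{with }\sigma,\kappa_j\geq0\text{ and }\sigma^2+2\sum_{j\geq1}\kappa_j^2=1 .
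\end{equation}
Once the assumption $\rho\in L^2(\R)$ is removed, all of them can occur for one process. The construction below follows the pattern of Doeblin's universal laws for sums of independent variables.

\begin{theorem}
There is a purely non-deterministic stationary process $Z$, with $\E[|Z_t-Z_s|^2]\leq4|t-s|$, such that every variable of the form~\eqref{eq:limits} is the limit in law of $F_T(Z)$ along some sequence $T\to\infty$.
\end{theorem}

\begin{proof}
Let $(\lambda^{(i)})_{i\geq1}$ list the finitely supported rational elements of $\Lambda$ with sum $1$, each one infinitely often. Let $Z^{(i)}$ be the process $Z^{\lambda^{(i)}}$ for the window $[0,1]$, let $\rho_i$ be its covariance, and put $b_i=\norm{\rho_i}_*\in(0,1]$.

Every variable~\eqref{eq:limits} is the limit in law of a subsequence of $F_1(Z^{(i)})$. To see this, truncate the series, replace $\sigma\xi_0$ by $\sigma(2N)^{-1/2}$ times a sum of $N$ independent copies of $\xi_0^2-1$, and round the coefficients. It thus suffices to find $Z$ and $T_i\to\infty$ such that, in the coupling~\eqref{eq:coupling}, $F_{T_i}(Z)-F_1(Z^{(i)})\to0$ in $L^2$.

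By Corollary~\ref{cor:modulus}, there are constants $A_i$ with $1-\rho_i(t)\leq A_i|t|$ for all $t$. Put $\bar\rho_i(t)=\rho_i(t)e^{-|t|/i}$, so that $\norm{\bar\rho_i-\rho_i}_*\leq b_i/i$. Let $a_1=1$ and $a_{i+1}=a_ib_i/(2i)$. Then $\sum_ka_k\leq2$ and $\sum_{k>i}a_k\leq a_ib_i/i$. Each $\bar\rho_k$ is bounded by $1$ and vanishes at infinity, so we can choose inductively $T_i\geq i+A_i$ with
\[
\Big\lVert\sum_{k<i}a_k\bar\rho_k(T_i\cdot/T_k)\Big\rVert_*\leq\frac{a_ib_i}i .
\]
Let $Z$ have covariance $\rho(t)=\sum_ka_k\bar\rho_k(t/T_k)$. The preceding bounds give $\norm{a_i^{-1}\rho(T_i\cdot)-\rho_i}_*\leq3b_i/i$, so the distance in~\eqref{eq:coupling} is at most $6/i$. Moreover,
\[
\rho(0)-\rho(t)\leq\sum_ka_k\frac{(A_k+1)|t|}{T_k}\leq2|t| .
\]
Finally, as in Remark~\ref{rem:L2}, $Z$ has a spectral density bounded below by a positive multiple of $(1+u^2)^{-1}$. Hence it is purely non-deterministic.
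\end{proof}

\section{Technical results}\label{sec:technical}

Let $\CC_n^\circ$ be the set of $R\in\CC_n$ such that $\Phi_R(q)>0$ for every nonzero $q\in\PC_{n-2}^+$. It is convex. It is open in the $n$-dimensional space of real symmetric Toeplitz matrices, because $\{q\in\PC_{n-2}^+:\ell_I(q)=1\}$ is compact. By the Cauchy-Schwarz inequality,
\[
\Phi_{S_n}(q)=\ell_I(x^2q)\ell_I(q)-\ell_I(xq)^2>0
\]
for nonzero $q\in\PC_{n-2}^+$. Hence $S_n\in\CC_n^\circ$, and $R+\varepsilon S_n\in\CC_n^\circ$ for all $R\in\CC_n$ and $\varepsilon>0$. So $\CC_n$ is the closure of $\CC_n^\circ$, and the boundary of $\CC_n^\circ$ is $\CC_n\setminus\CC_n^\circ$.

\subsection{Two lemmas on the cone}
We show that a matrix of $\CC_n$ lies on the boundary exactly when it has a multiple eigenvalue.

\begin{lemma}\label{lem:boundary}
Let $R\in\CC_n$, and let $p\neq0$ be a real polynomial of degree at most $n-2$.
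\begin{enumerate}
\item[(a)] If $p$ is an eigenvector of $R$, then $\Phi_R(|p|^2)=0$.
\item[(b)] If $\Phi_R(|p|^2)=0$, then $p$ and $zp$ are eigenvectors of $R$ for the same eigenvalue.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q=|p|^2$, normalized so that $\ell_I(q)=1$, and put $A=R-\ell_R(q)I$. Then $\Phi_A=\Phi_R$ and $\ell_A(q)=0$, so that by~\eqref{eq:form},
\[
\Phi_R(q)=\ell_A(xq)=\inner{Ap}{zp}.
\]
If $p$ is an eigenvector of $R$, then $Ap=0$. This proves (a).

Now assume that $\Phi_R(q)=0$. Put $x_0=\ell_I(xq)\in(-1,1)$, and let $L(g)=\ell_A((x-x_0)g)$ for $g\in\PC_{n-2}$. The expression~\eqref{eq:Phi} is unchanged when the factor $x$ is replaced by $x-x_0$. Since $\ell_A(q)=L(q)=\ell_I((x-x_0)q)=0$, we obtain
\begin{equation}\label{eq:expand}
\Phi_R(q+g)=L(g)\big(1+\ell_I(g)\big)-\ell_A(g)\,\ell_I\big((x-x_0)g\big),\qquad g\in\PC_{n-2}.
\end{equation}
For $g\in\PC_{n-2}^+$ and $\varepsilon>0$ this gives $0\leq\Phi_R(q+\varepsilon g)=\varepsilon L(g)+\mathcal{O}(\varepsilon^2)$. Hence $L$ is nonnegative on $\PC_{n-2}^+$, and it is the integral against a positive measure $\eta$ on $[-1,1]$. As $L(q)=0$, this measure is carried by the finitely many zeros of $q$. Writing $f\in\PC_{n-1}$ as $f(x_0)+(x-x_0)g$, we deduce that
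\begin{equation}\label{eq:atoms}
\ell_A(f)=\sum_i\sigma_if(\zeta_i)+af(x_0)+bf'(x_0),\qquad f\in\PC_{n-1}.
\end{equation}
Here the $\zeta_i$ are the zeros of $q$ in $[-1,1]\setminus\{x_0\}$, the numbers $\sigma_i$ and $a$ are real, and $b=\eta(\{x_0\})\geq0$.

We claim that $\ell_A(f)=0$ whenever $f\in\PC_{n-1}$ and $f^2$ is bounded by a multiple of $q$ on $[-1,1]$. Such an $f$ vanishes at every $\zeta_i$. The order of vanishing of $q$ at the interior point $x_0$ is even, which leaves three cases.
\begin{itemize}
\item Suppose that $q(x_0)>0$. Then $b=0$, and $0=\ell_A(q)=aq(x_0)$ gives $a=0$. The claim follows from~\eqref{eq:atoms}.
\item Suppose that $q$ vanishes at $x_0$ to order at least four. Then $f(x_0)=f'(x_0)=0$, and the claim follows again.
\item Suppose that $q=(x-x_0)^2q_1$ with $q_1(x_0)>0$. Then $f(x_0)=0$, and it suffices to show that $b=0$. We move the double zero by taking
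\[
g=\big(\varepsilon^2-2\varepsilon(x-x_0)\big)q_1,\qquad\text{so that}\qquad q+g=(x-x_0-\varepsilon)^2q_1\in\PC_{n-2}^+ .
\]
Since $q_1$ vanishes at every $\zeta_i$, we have $L(g)=bq_1(x_0)\varepsilon^2$ and, by~\eqref{eq:atoms}, $\ell_A(g)=-2bq_1(x_0)\varepsilon+\mathcal{O}(\varepsilon^2)$. Also $\ell_I(g)=\mathcal{O}(\varepsilon)$ and $\ell_I((x-x_0)g)=-2\varepsilon+\mathcal{O}(\varepsilon^2)$. Then~\eqref{eq:expand} gives
\[
0\leq\Phi_R(q+g)=-3bq_1(x_0)\varepsilon^2+\mathcal{O}(\varepsilon^3).
\]
As $b\geq0$, this forces $b=0$.
\end{itemize}
For any $v\in\R^n$, the claim applies to $f=\operatorname{Re}(p\overline{v})$ and to $f=\operatorname{Re}(zp\overline{v})$, because in both cases $f^2\leq q|v|^2$. By~\eqref{eq:form}, $Ap=A(zp)=0$.
\end{proof}

\begin{lemma}\label{lem:parity}
Every matrix in $\CC_n\setminus\CC_n^\circ$ has a multiple eigenvalue. Every matrix in $\CC_n^\circ$ has simple eigenvalues, and its $j$th eigenvector is symmetric for odd $j$ and antisymmetric for even $j$.
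\end{lemma}

\begin{proof}
The first assertion follows from the Fej\'er-Riesz theorem and Lemma~\ref{lem:boundary}(b). An eigenspace of dimension at least two contains a nonzero vector of degree at most $n-2$. By Lemma~\ref{lem:boundary}(a), the matrices in $\CC_n^\circ$ therefore have simple eigenvalues. The $j$th eigenprojection is then continuous on the connected set $\CC_n^\circ$, so the parity of the $j$th eigenvector is constant there. For $S_n$ it is given by~\eqref{eq:tridiag}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cone}}
Write $n=2m$. Let $\mathcal{E}(R)\in\R^n$ be the ordered list of eigenvalues of $R$, and let $W=\{\beta\in\R^n:\beta_1>\dots>\beta_n\}$. We compute the degree of $\mathcal{E}$ on $\CC_n^\circ$ near a spectrum made of equal pairs, which is the discrete counterpart of~\eqref{eq:periodic}.

\medskip
\noindent\emph{Step 1: a matrix with double eigenvalues.} For $1\leq k\leq m$, put $\phi_k=(2k-1)\pi/n$, $x_k=\cos\phi_k$ and
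\[
p_k(z)=\frac{z^n+1}{z^2-2x_kz+1}=\sum_{i=0}^{n-2}\frac{\sin((i+1)\phi_k)}{\sin\phi_k}\,z^i,\qquad\text{so that}\qquad|p_k|^2=\prod_{l\neq k}4(x-x_l)^2 .
\]
By~\eqref{eq:tridiag}, the $p_k$ are the symmetric eigenvectors of $S_{n-1}$. For $\gamma\in\R^m$, define the Toeplitz matrix $R_\gamma$ by
\[
\ell_{R_\gamma}(f)=\frac1m\sum_{k=1}^m\gamma_kf(x_k),\qquad f\in\PC_{n-1}.
\]
Since $\sum_k\cos(j\phi_k)=0$ for $0<j<n$, we have $R_{(1,\dots,1)}=I$. As $p_k$ vanishes at $e^{\pm\mathrm{i}\phi_l}$ for $l\neq k$, it follows from~\eqref{eq:form} that $p_k$ and $zp_k$ are eigenvectors of $R_\gamma$ with eigenvalue $\gamma_k$, and that the $m$ planes which they span are mutually orthogonal. Moreover,
\begin{equation}\label{eq:chebyshev}
\Phi_{R_\gamma}(q)=\frac1{m^2}\sum_{k<l}(\gamma_k-\gamma_l)(x_k-x_l)\,q(x_k)q(x_l).
\end{equation}
We have $x_1>\dots>x_m$, so $R_\gamma\in\CC_n$ when $\gamma$ is nonincreasing. The converse follows by taking $q=|p_k|^2+|p_l|^2$ in~\eqref{eq:chebyshev}. Fix $\gamma_1>\dots>\gamma_m$, and set
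\[
R^*=R_\gamma\in\CC_n,\qquad\beta^*=\mathcal{E}(R^*)=(\gamma_1,\gamma_1,\dots,\gamma_m,\gamma_m).
\]

\medskip
\noindent\emph{Step 2: $R^*$ is the only matrix in $\CC_n$ with spectrum $\beta^*$.} Let $R\in\CC_n$ with $\mathcal{E}(R)=\beta^*$. The eigenspace for $\gamma_k$ contains a nonzero vector $s_k$ of degree at most $n-2$. By Lemma~\ref{lem:boundary}, it is spanned by $s_k$ and $zs_k$.

Let $R'$ be the leading principal submatrix of $R$ of order $n-1$, so that $\Phi_{R'}=\Phi_R$ on $\PC_{n-3}$. Suppose that $\Phi_R(|p|^2)=0$ for some $p\neq0$ of degree at most $n-3$. Applying Lemma~\ref{lem:boundary}(b) to $p$ and to $zp$, we would get three independent eigenvectors $p,zp,z^2p$ of $R$ for one eigenvalue, which is impossible. Hence $R'\in\CC_{n-1}^\circ$.

Now $s_k$ is an eigenvector of $R'$ with eigenvalue $\gamma_k$. By Cauchy interlacing, $\gamma_k$ is the $(2k-1)$th eigenvalue of $R'$. By Lemma~\ref{lem:parity}, $s_k$ is a symmetric vector of $\R^{n-1}$. For $k\neq l$, the orthogonality of the eigenspaces of $R$ gives
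\[
\inner{s_k}{s_l}=0,\qquad\inner{S_{n-1}s_k}{s_l}=\tfrac12\inner{zs_k}{s_l}+\tfrac12\inner{s_k}{zs_l}=0 .
\]
The symmetric vectors of $\R^{n-1}$ form a space of dimension $m$ which is invariant under $S_{n-1}$. So $s_1,\dots,s_m$ form a basis of this space consisting of eigenvectors of $S_{n-1}$. Up to scalars and order, they are $p_1,\dots,p_m$. Thus $R=R_{\gamma'}$ for a permutation $\gamma'$ of $\gamma$. By Step 1, $\gamma'$ is nonincreasing, and $R=R^*$.

\medskip
\noindent\emph{Step 3: the cone near $R^*$.} The vectors $(1+z)p_k$ are symmetric in $\R^n$, and the vectors $(1-z)p_k$ are antisymmetric. On each of the two parity subspaces, $R^*$ thus has the simple eigenvalues $\gamma_1,\dots,\gamma_m$. For $R$ near $R^*$, let $\gamma_k^+(R)$ and $\gamma_k^-(R)$ be the $k$th eigenvalues of $R$ on the symmetric and on the antisymmetric vectors. These functions are smooth. By first-order perturbation theory, their differentials at $R^*$ are positive multiples of
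\[
D\longmapsto\ell_D\big((1\pm x)|p_k|^2\big).
\]
The $n$ polynomials $(1\pm x)|p_k|^2$ form a basis of $\PC_{n-1}$. Indeed, if $\sum_k(a_k+b_kx)|p_k|^2=0$, then $(x-x_k)^2$ divides $a_k+b_kx$ for each $k$, so that $a_k=b_k=0$.

By the inverse function theorem, $G=(\gamma_1^+,\gamma_1^-,\dots,\gamma_m^+,\gamma_m^-)$ is a diffeomorphism from an open neighborhood $U$ of $R^*$ onto an open cube $B$ centered at $\beta^*$. We take the side of $B$ smaller than $\min_k(\gamma_k-\gamma_{k+1})$. Put $U_+=G^{-1}(B\cap W)$, and note that $\mathcal{E}=G$ on $U_+$.

By Lemma~\ref{lem:parity}, $\gamma_k^+>\gamma_k^-$ on $U\cap\CC_n^\circ$, so $U\cap\CC_n^\circ\subset U_+$. The set $U\cap\CC_n^\circ$ is not empty, since $R^*$ lies in the closure of $\CC_n^\circ$. The set $U_+$ is connected, since $B\cap W$ is convex. It consists of matrices with simple eigenvalues, so by Lemma~\ref{lem:parity} it does not meet the boundary of $\CC_n^\circ$. Consequently $U_+=U\cap\CC_n^\circ$.

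The cone $\CC_n$ is closed, and matrices with bounded eigenvalues form a bounded set. By Step 2 and compactness, if $\beta$ is close enough to $\beta^*$, then every $R\in\CC_n$ with $\mathcal{E}(R)=\beta$ lies in $U$. Therefore every $\beta\in W$ close enough to $\beta^*$ has exactly one preimage under $\mathcal{E}$ in $\CC_n^\circ$, and $\mathcal{E}$ is a local diffeomorphism at that preimage.

\medskip
\noindent\emph{Step 4: conclusion.} For $A>\max_k|\gamma_k|$, let
\[
\CC_{n,A}^\circ=\{R\in\CC_n^\circ:\norm{R}<A\},\qquad W_A=\{\beta\in W:\max_j|\beta_j|<A\},
\]
where $\norm{\cdot}$ is the operator norm. The first set is open and bounded. A matrix on its boundary either has norm $A$ or, by Lemma~\ref{lem:parity}, has a multiple eigenvalue. So the continuous map $\mathcal{E}$ sends this boundary outside the convex set $W_A$, and the Brouwer degree $\deg(\mathcal{E},\CC_{n,A}^\circ,\beta)$ is the same for all $\beta\in W_A$. By Step 3 it equals $\pm1$. Hence $W_A\subset\mathcal{E}(\CC_n^\circ)$ for every such $A$, and $W\subset\mathcal{E}(\CC_n^\circ)$.

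Finally, any $\beta_1\geq\dots\geq\beta_n$ is a limit of points of $W$. Their preimages form a bounded sequence in the closed cone $\CC_n$, and any limit point of this sequence has the eigenvalues $\beta_1,\dots,\beta_n$. \qed

\end{document}
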